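\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{A Single Zero of the Variance Can Make Heteroscedastic Gaussian Process Regression Inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian regression with uniform random covariates on $[0,1]^d$, when the mean and the log variance have independent squared exponential priors with Gamma rescaling. Hu (2010) gave nearly minimax posterior rates for this prior, assuming that the true variance $V_0$ is bounded away from zero. We show how far this assumption can be weakened. For continuous true functions, the posterior is Hellinger consistent whenever $\log V_0$ is integrable. The rate does not survive: for $V_0(x)=x_1^2$ and any Lipschitz mean it is $n^{-1/(2d+2)}$, up to logarithmic factors. Without integrability, consistency itself can fail. Let $d\ge2$ and $V_0(x)=\exp(-\|x-x_0\|^{-p})$, and let the mean be a nonconstant continuous function that is constant near $x_0$. Then the posterior is consistent if and only if $p<d$. For $p\ge d$, the posterior of the mean converges to a constant, uniformly on the whole cube. Finally, integrability of $|\log V_0|$ cannot be replaced by integrability of any sublinear function of it when $d\ge2$, or of any power below one when $d=1$.
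\end{abstract}

\section{Introduction}

A posterior distribution is called consistent when, as the sample grows, it puts almost all its mass on each neighborhood of the truth. Schwartz \cite{Schwartz} proved that this happens if suitable tests exist and the prior charges every Kullback--Leibler neighborhood of the truth; see also \cite{BSW}. Diaconis and Freedman \cite{DF} showed that charging weak neighborhoods is not enough. Ghosal, Ghosh and van der Vaart \cite{GGV} developed a quantitative form of Schwartz's argument, which gives rates of convergence.

For regression with a constant variance, Choi and Schervish \cite{CS} proved consistency for Gaussian process priors. Van der Vaart and van Zanten \cite{VZ} showed that a randomly rescaled squared exponential process gives nearly minimax rates at every level of smoothness. When the variance depends on the covariate, it is usual to put a second Gaussian process on its logarithm \cite{GWB}. Hu \cite[Theorem 2]{Hu} used the prior of \cite{VZ} for both functions. For a mean $\eta_0\in C^\alpha[0,1]^d$ and a variance $V_0\in C^\gamma[0,1]^d$ with $\nu=\min(\alpha,\gamma)\ge1/2$, the Hellinger rate given there is $n^{-\nu/(2\nu+d)}$ up to a logarithmic factor. All the rates in \cite{Hu} require $V_0$ to be bounded away from zero. So does the later work on posteriors for a variance function that we know of, such as \cite{Norets,JG}. The requirement looks technical, because a smaller variance means more accurate data.

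In this paper we show that it is essential, and we find the integrability condition that can replace it. Let the covariates be uniform. For continuous $\eta_0$ and $V_0$, consistency holds as soon as $\int\log V_0>-\infty$. The rate of \cite{Hu} is already lost when the standard deviation is proportional to one covariate. Our main result is that beyond log-integrability the posterior can be inconsistent at infinitely differentiable functions. For example, let $d\ge2$ and
\[
Y=\eta_0(X)(1+\xi),\qquad \eta_0(x)=\exp\big(-\tfrac12\|x-x_0\|^{-p}\big),\qquad \xi\sim N(0,1).
\]
If $p<d$ the posterior is consistent. If $p\ge d$ it concludes that the mean is zero everywhere, including far from $x_0$. A vanishing fraction of very accurate observations outweighs all the others.

The closest negative results are of two kinds. Gr\"unwald and van Ommen \cite{GO} found that noiseless observations can ruin Bayesian linear regression. Their model wrongly assumes a constant variance, whereas here the variance function is modeled and the truth lies in the Hellinger support of the prior. Karvonen and Oates \cite{KO} proved that constant, noiseless data send the maximum likelihood length scale to infinity. Pramanick and Karvonen \cite{PK} proved that the length scale of the Gaussian kernel also diverges for very smooth noiseless responses. These two results concern interpolation. In our examples the noise level is unknown and almost everywhere positive, and most of the data contradict the limit of the posterior. The expansion of Gaussian covariance matrices in monomials that we use is familiar from work on the flat limit \cite{Flat}. Other drawbacks of this kernel are discussed in \cite{KO2}, and general lower bounds for Gaussian priors go back to Castillo \cite{Castillo}.

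Section 2 describes the model, and Section 3 states the results. They are proved in Section 4, with the proofs of four lemmas placed in the appendices. Section 5 lists what remains open. None of the proofs uses a result of \cite{Hu}.

\section{The model}

Let $T=[0,1]^d$. We observe independent pairs $(X_i,Y_i)$, $i\le n$, with
\[
Y_i=\eta_0(X_i)+V_0^{1/2}(X_i)\,\xi_i,\qquad X_i\sim Q,\qquad \xi_i\sim N(0,1),
\]
where $\xi_i$ is independent of $X_i$. Throughout, $\eta_0$ and $V_0\ge0$ are continuous on $T$, and $V_0>0$ almost everywhere for $Q$. We write $f=\log V$, $\theta=(\eta,f)$ and $\theta_0=(\eta_0,f_0)$.

Let $W,W'$ be centered Gaussian fields on $\mathbb R^d$ with covariance $\exp(-\|s-t\|^2)$. The prior $\Pi$ is given by
\[
\eta(x)=W(Ax),\qquad f(x)=W'(Bx),
\]
where $W,W',A,B$ are independent. Unless stated otherwise, $A^d$ and $B^d$ have Gamma distributions with arbitrary fixed parameters. This is the product prior of \cite[Theorem 2]{Hu}, and we call it the \emph{Gamma prior}. In a \emph{bounded prior}, the law of $A$ is instead any law on a bounded interval $(0,\bar a]$, for instance a point mass. The prior on $f$ is unchanged.

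The posterior is denoted by $\Pi_n$. Let $d_H(\theta,\theta')$ be the Hellinger distance between the laws of $(X,Y)$ under $\theta$ and $\theta'$. The posterior is consistent if $\Pi_n(d_H(\theta,\theta_0)>\epsilon)\to0$ in probability for each $\epsilon>0$. The formula for the affinity of two normal laws gives, with absolute constants,
\begin{equation}\label{hell}
d_H^2(\theta,\theta')\asymp\int\min\Big\{1,\ \frac{(\eta-\eta')^2}{V}+\frac{(V-V')^2}{V^2}\Big\}\,dQ .
\end{equation}
The supremum norm on $T$ is $\|\cdot\|_\infty$.

\section{The main results}

\subsection{Integrable log variance}

\begin{theorem}\label{t1}
Suppose that $Q$ has a bounded Lebesgue density and that $\int\log V_0\,dQ>-\infty$. Then the posterior is consistent, both for the Gamma prior and for every bounded prior.
\end{theorem}

This is an application of Schwartz's method, and it serves as the benchmark for the results below. The next theorem shows that the rate of \cite{Hu} does not extend to this setting.

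\begin{theorem}\label{t2}
Let $Q$ be uniform, let $V_0(x)=x_1^2$, and let $\eta_0$ be Lipschitz. For the Gamma prior there is a constant $K$ such that, in probability,
\[
\Pi_n\Big((\log n)^{-K}\le n^{1/(2d+2)}\,d_H(\theta,\theta_0)\le(\log n)^{K}\Big)\to1 .
\]
\end{theorem}

Thus a polynomial variance, even with $\eta_0=0$, is recovered at the rate that the formula of \cite{Hu} assigns to smoothness $1/2$.

\subsection{Nonintegrable log variance}

Let $x_0\in T$ be a zero of $V_0$ and put $c_0=\eta_0(x_0)$. We consider means that satisfy
\begin{equation}\label{flat}
(\eta_0-c_0)^2\le C\,V_0\quad\text{on }T
\end{equation}
for some constant $C$. An example is $\eta_0=V_0^{1/2}$. If $x_0$ is the only zero, every continuous function that is constant near $x_0$ is another. We say that the posterior \emph{collapses} if, for every $K>0$,
\[
\Pi_n\big(\|\eta-c_0\|_\infty>n^{-K}\big)\to0\quad\text{in probability.}
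\]
By \eqref{hell}, collapse along a subsequence implies inconsistency unless $\eta_0$ is constant.

\begin{theorem}\label{t3}
Let $Q$ be uniform, let $V_0(x)=\exp(-\|x-x_0\|^{-p})$ with $p\ge d$, and assume \eqref{flat}. The posterior collapses in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge2$ and the prior is the Gamma prior;
\item[(b)] $d\ge1$, the prior is a bounded prior, and $c_0=0$.
\end{enumerate}
\end{theorem}

Part (b) shows that fixing the bandwidth of the mean does not help. Since $\|x-x_0\|^{-p}$ is integrable for $p<d$, Theorems \ref{t1} and \ref{t3} give an exact threshold.

\begin{corollary}
Let $Q$ be uniform and $V_0(x)=\exp(-\|x-x_0\|^{-p})$ with $p>0$. Let $\eta_0$ be nonconstant and satisfy \eqref{flat}. In cases (a) and (b), the posterior is consistent if and only if $p<d$.
\end{corollary}

The last theorem shows that the integrability condition in Theorem \ref{t1} is sharp, even among infinitely differentiable functions.

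\begin{theorem}\label{t4}
Let $Q$ be uniform and use the Gamma prior. Suppose that either
\begin{enumerate}
\item[(a)] $d\ge2$ and $\Psi:[0,\infty)\to[0,\infty)$ is increasing with $\Psi(t)/t\to0$ as $t\to\infty$, or
\item[(b)] $d=1$ and $\Psi(t)=t^q$ with $0<q<1$.
\end{enumerate}
Then there is a function $V_0\in C^\infty(T)$, with $0\le V_0\le1$ and exactly one zero, such that $\int\Psi(|\log V_0|)\,dQ<\infty$ and the posterior collapses along a subsequence for every $\eta_0$ satisfying \eqref{flat}.
\end{theorem}

\section{The proofs for the main results}

We first fix notation and collect the lemmas. Put $\ell=\log n$ and $a_n=e^{-\ell^2}$. The constants $c,C>0$ do not depend on $n$ and may change from line to line, and $n$ is always large. We write w.h.p.\ for ``with probability tending to one under $\theta_0$''. An event $E$ concerning $(A,B,W,W')$ is \emph{negligible} if $\Pi_n(E)\to0$ in probability. For $S\subset\{1,\dots,n\}$ let
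\[
L_i(\theta)=\exp\Big\{-\frac{f(X_i)}2-\frac{(Y_i-\eta(X_i))^2}{2e^{f(X_i)}}\Big\},\quad
L_S=\prod_{i\in S}L_i,\quad Z_S(E)=\int_EL_S\,d\Pi .
\]
We omit $S$ when it contains all indices, and $E$ when it is the whole space. Thus $\Pi_n(E)=Z(E)/Z$. We have
\begin{equation}\label{point}
L_i\le e^{-f(X_i)/2},\qquad L_i\le|Y_i-\eta(X_i)|^{-1}.
\end{equation}
Let $\Sigma_a(S)=(e^{-a^2\|X_i-X_j\|^2})_{i,j\in S}$. Integrating out $W$ gives a normal density whose covariance is $\Sigma_A(S)$ plus a positive diagonal matrix. Hence
\begin{equation}\label{det}
\E_\Pi[L_S\mid A,B,W']\le\det\Sigma_A(S)^{-1/2}.
\end{equation}

Let $(\HH_b,\|\cdot\|_b)$ be the reproducing kernel Hilbert space of $x\mapsto W(bx)$. It satisfies $\|h\|_\infty\le\|h\|_b$. The spectral density of this process is
\[
\mu_b(\lambda)=(4\pi b^2)^{-d/2}e^{-\|\lambda\|^2/(4b^2)}.
\]
For $a\le b$ we have $\mu_a\le(b/a)^d\mu_b$, and therefore
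\begin{equation}\label{nest}
\begin{gathered}
\|h\|_b^2\le(b/a)^d\|h\|_a^2,\qquad \Sigma_b(S)\succeq(a/b)^d\,\Sigma_a(S),\\
\big\|e^{-a^2\|\cdot-x_0\|^2}\big\|_b\le(b/a)^{d/2}.
\end{gathered}
\end{equation}
Lemmas \ref{l1}, \ref{l2}, \ref{l4} and \ref{l5} concern the Gamma prior, except where stated.

\begin{lemma}\label{l1}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(i)] If $b\ge1$ and $h\in\HH_b$, then
\[
\Pi(\|\eta-h\|_\infty\le\epsilon)\ge\exp\{-\|h\|_b^2-Cb^d\log^{d+1}(b/\epsilon)\}.
\]
\item[(ii)] For fixed $c_0$, we have $\Pi(\|\eta-c_0\|_\infty\le\epsilon)\ge\epsilon^C$.
\item[(iii)] There is a random variable $R$ with $\Pi(R>u)\le Ce^{-cu^2}$ such that $\|\eta\|_\infty\le R$ and $\eta$ is Lipschitz with constant $AR$. Moreover, on each cube in $T$ of side at most $1/A$, and for each $k$, the function $\eta$ is uniformly within $Re^{-k}$ of a polynomial of degree at most $k$.
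\end{enumerate}
The same holds for $f$, with $B,R'$ in place of $A,R$.
\end{lemma}

All the examples in Theorems \ref{t3} and \ref{t4} satisfy
\begin{equation}\label{stand}
Q\text{ is uniform},\qquad -C\|x-x_0\|^{-C}\le f_0(x)\le0,\qquad\eqref{flat}\text{ holds}.
\end{equation}
The next lemma bounds $Z$ from below by using only nearly constant means.

\begin{lemma}\label{l2}
Assume \eqref{stand}. The following statements hold w.h.p.
\begin{enumerate}
\item[(i)] For all $u\ge1$ and all continuous $f\ge\max(f_0,-u)-1$,
\[
\log\int L(\eta,f)\,d\Pi(\eta)\ge-\tfrac12\sum_if(X_i)-Cn-Cu .
\]
\item[(ii)] For all $b\ge1$ with $b^d\ell^{d+1}\le n$, and all $h\in\HH_b$ with $h\ge f_0$ and $\|h\|_b\ge1$,
\[
\log Z\ge-\tfrac12\sum_ih(X_i)-Cn-C\|h\|_b^2 .
\]
\end{enumerate}
For a bounded prior and $c_0=0$, part (ii) holds with $\|h\|_b^{d+1}$ in place of $\|h\|_b^2$.
\end{lemma}

The next two lemmas bound $Z(E)$ from above.

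\begin{lemma}\label{l3}
Let the index set $I$ depend only on the covariates, let $O$ be its complement, and let $E=E_n$ not depend on the data. For any prior, w.h.p.,
\[
Z(E)\le nL_O(\theta_0)Z_I(E)\le n\exp\Big\{-\tfrac12\sum_{i\in O}f_0(X_i)\Big\}Z_I(E).
\]
\end{lemma}

\begin{lemma}\label{l4}
Let $Q$ be uniform. Let $S$ index the covariates in a deterministic box in $T$ whose sides are at least $1/n$. Then w.h.p., for all $f$,
\[
\int 1\{A\ge a_n\}\,L_S(\eta,f)\,d\Pi(A,W)\le\exp\{C|S|^{1+1/d}\ell^2\}.
\]
If $d=1$, this holds w.h.p.\ for all index sets $S$ simultaneously.
\end{lemma}

\subsection{Proof for Theorem \ref{t1}}

\emph{Prior mass.} The Kullback--Leibler divergence is
\begin{equation}\label{KL}
\mathrm{KL}(\theta_0,\theta)=\tfrac12\int\big[f-f_0+e^{f_0-f}-1+(\eta-\eta_0)^2e^{-f}\big]\,dQ .
\end{equation}
At $\theta=(\eta_0,\log(V_0+v))$ it is at most $\frac12\int\log(1+v/V_0)\,dQ$. This tends to zero with $v$, by dominated convergence. The divergence is continuous in $\theta$ for the supremum norm. The prior has full support in $C(T)^2$, because $\HH_a$ contains all polynomials multiplied by $e^{-a^2\|x\|^2}$. So every Kullback--Leibler neighborhood has positive prior mass.

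Fix $\epsilon>0$. By Schwartz's theorem in the form of \cite[Theorem 6.17]{GV}, it is enough to find sets $\Theta_n$ with $\Pi(\Theta_n^c)\le e^{-cn}$, and tests of $\theta_0$ against $\{\theta\in\Theta_n:d_H(\theta,\theta_0)>\epsilon\}$ with exponentially small errors.

\emph{Tests.} Let $g(y)=(e^{-(y-t)^2/2})_{t=-1,0,1}$ and $G_\theta(x)=\E_\theta[g(Y)\mid X=x]$. Then $G_\theta(x)=\psi(\eta(x),f(x))$, where
\[
\psi_t(\eta,f)=(1+e^f)^{-1/2}\exp\Big\{-\frac{(\eta-t)^2}{2(1+e^f)}\Big\}.
\]
The map $\psi$ extends continuously to the compact square $[-\infty,\infty]^2$, with value zero when $|\eta|=\infty$ or $f=+\infty$. Its value at a finite point is taken nowhere else, since three values of the quadratic $t\mapsto\log\psi_t$ determine $\eta$ and $e^f$. Write $\|\cdot\|_2$ for the norm of $L_2(Q)$. If $\|G_{\theta_k}-G_{\theta_0}\|_2\to0$, it follows that $\theta_k\to\theta_0$ almost everywhere along a subsequence, and then $d_H(\theta_k,\theta_0)\to0$ along it. Hence there is $\delta>0$ such that $d_H(\theta,\theta_0)>\epsilon$ implies $\|G_\theta-G_{\theta_0}\|_2>\delta$.

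For $\theta_1$ with $\|G_{\theta_1}-G_{\theta_0}\|_2>\delta$, consider the statistic
\[
\frac1n\sum_i\big\langle(G_{\theta_1}-G_{\theta_0})(X_i),\ g(Y_i)-G_{\theta_0}(X_i)\big\rangle .
\]
Its mean is zero under $\theta_0$. It is at least $\delta^2/2$ under any $\theta$ with $\|G_\theta-G_{\theta_1}\|_2\le\delta/2$. Hoeffding's inequality gives a test with both errors at most $e^{-c_\delta n}$.

Since $\psi$ is uniformly continuous in $(\arctan\eta,\arctan f)$, there is $\epsilon'>0$ such that $\|G_\theta-G_{\theta'}\|_2\le\delta/2$ whenever both arctangents differ by at most $4\epsilon'$ in $L_2(Q)$. Let $\mathcal S_N$ be the space of piecewise polynomials of degree less than $d$ on the grid of $N^d$ equal cubes. The class $\arctan\circ\,\mathcal S_N$ is bounded and VC-subgraph of index $O(N^d)$. It is therefore covered by $\exp(C_{\epsilon'}N^d)$ balls of radius $\epsilon'$ in $L_2(Q)$ \cite[Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18]{VW}. Choose $N^d\asymp n$ with $2C_{\epsilon'}N^d\le c_\delta n/2$. Let $\Theta_n$ be the set where both $\eta$ and $f$ are within $\epsilon'$ of $\mathcal S_N$ in $L_2(Q)$. The maximum of at most $e^{c_\delta n/2}$ of the tests above has the required errors.

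\emph{Remaining mass.} Let $[\eta]$ be the $L_2(T)$ norm of the derivatives of $\eta$ of order $d$. By the Bramble--Hilbert lemma and the bound on the density of $Q$, the distance from $\eta$ to $\mathcal S_N$ is at most $CN^{-d}[\eta]$. Given $A=a$, the mean of $[\eta]$ is at most $Ca^d$. On the unit ball of $\HH_a$, Plancherel's formula gives $[h]^2\le C\sup_\lambda\|\lambda\|^{2d}\mu_a(\lambda)\le Ca^d$. Let $a^d\le\kappa N^d$ with $\kappa$ small. By Gaussian concentration, the distance exceeds $\epsilon'$ with probability at most $\exp(-cN^{2d}/a^d)\le e^{-cn}$. Also $\Pi(A^d>\kappa N^d)\le e^{-cn}$ for both kinds of prior. The same bounds hold for $f$. \qed

\subsection{Proof for Theorem \ref{t2}}

Put $b=n^{1/(d+1)}$ and $\Lambda=b^d\ell^{d+2}$. We must show that $d_H^2(\theta,\theta_0)$ is $1/b$ up to powers of $\ell$. We use \cite[Lemma 4.3]{VZ}: each $w\in C^\alpha(T)$ is uniformly within $Cb^{-\alpha}$ of some $h\in\HH_b$ with $\|h\|_b^2\le Cb^d$. Here $\alpha=1$ means Lipschitz.

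\emph{Prior mass.} Let $\mathcal E(u)=\int_u^\infty e^{-t}\,dt/t$, and define
\[
f_*(x)=\log x_1^2+\mathcal E(b^2x_1^2)=\big[\log x_1^2+\mathcal E(x_1^2)\big]-\int_1^{b^2}e^{-tx_1^2}\,\frac{dt}t .
\]
The bracket is a fixed entire function. The integral is bounded by $2\log b$. By \eqref{nest}, its norm in the one-dimensional space $\HH_b$ is at most $4\sqrt b$. When $d\ge2$, multiply it by a function of $(x_2,\dots,x_d)$ that is within $Cb^{-2}$ of $1$ and has squared norm at most $Cb^{d-1}$. The norms multiply, because the kernel is a tensor product. So $f_*$ is within $C/b$ of an element of $\HH_b$ with squared norm at most $Cb^d$. By Lemma \ref{l1}(i), the set
\[
E_*=\{\|\eta-\eta_0\|_\infty\le C/b,\ \|f-f_*\|_\infty\le C/b\}
\]
has prior mass at least $\exp(-Cb^d\ell^{d+1})$.

We have $f_*\ge f_0$, $\int(f_*-f_0)\,dQ\le C/b$ and $e^{f_*}\ge c(x_1^2+b^{-2})$. So \eqref{KL} is at most $C/b$ on $E_*$. By Jensen's inequality,
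\[
\log\frac Z{L(\theta_0)}\ge\log\Pi(E_*)-\int\log_+\frac{L(\theta_0)}{L(\theta)}\,d\Pi(\theta\mid E_*).
\]
The last integral has expectation at most $Cn/b+1=Cb^d+1$. Thus $Z\ge e^{-\Lambda}L(\theta_0)$ w.h.p. Take $M=\lceil C\Lambda^{1/d}\rceil$ with $C$ large. Lemma \ref{l3} with $I=\emptyset$ shows that the complement of
\[
\Theta_n=\{A,B\le M,\ R,R'\le n\}
\]
is negligible. On $\Theta_n$, both $\eta$ and $f$ are within $n^{-3}$ of piecewise polynomials of degree at most $k=\lceil4\ell\rceil$ on the grid of $M^d$ cubes.

\emph{Upper bound.} Add independent $N(0,n^{-2})$ noise to the responses, and let $\tilde d$ be the Hellinger distance in the resulting experiment. By \eqref{hell},
\begin{align*}
\tilde d(\theta,\theta')&\le C(n\|\eta-\eta'\|_\infty+\|f-f'\|_\infty),\\
d_H^2(\theta,\theta_0)&\le C\tilde d^{\,2}(\theta,\theta_0)+C\,Q(x_1\le1/n).
\end{align*}
A volume bound in the space of piecewise polynomials covers $\Theta_n$ by $\exp(C\Lambda\ell^{d+1})$ sets of $\tilde d$-diameter at most $Cn^{-2}$. Let $n\epsilon_n^2$ be a large multiple of $\Lambda\ell^{d+1}$. The usual Hellinger tests \cite[Theorem 7.1]{GGV} separate $\theta_0$ from $\{\theta\in\Theta_n:\tilde d(\theta,\theta_0)>\epsilon_n\}$ with both errors at most $e^{-2\Lambda}$. They are randomized tests based on the original data. Together with the lower bound on $Z$, this makes the alternative negligible. Since $\epsilon_n^2\le C\ell^{2d+3}/b$, the upper bound follows.

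\emph{Lower bound.} Fix $\theta\in\Theta_n$ and $x_2,\dots,x_d$. For $x_1\in[0,1/M]$, the function $f$ is within $1$ of a polynomial $P(x_1)$ of degree at most $k$. We claim that
\[
D=\{s\in(0,1/M]:|P(s)-\log s^2|>2\}
\]
has length at least $c/(M\ell^3)$. We may suppose that its length is at most $1/(Mk^2)$. Then $|P|\le C\ell$ on $[0,1/M]$ outside a subset of relative measure $2/k^2$. By the Remez inequality, including a subset of this size increases the supremum of $|P|$ by at most an absolute factor. Markov's inequality for polynomials then gives $|P'|\le CMk^2\ell$ on the interval; see \cite[Section 5.1]{BE} for both inequalities. So $|P-P(0)|\le1$ on $[0,s_0]$, where $s_0=c/(M\ell^3)$. The points $s$ with $|P(0)-\log s^2|\le3$ form an interval whose endpoints have ratio $e^3$. Hence $D$ contains at least a fraction $e^{-3}$ of $[0,s_0]$, which proves the claim.

On $D$ we have $|f-f_0|>1$. Integrating over the other coordinates and using \eqref{hell} gives $d_H^2(\theta,\theta_0)\ge c/(M\ell^3)$ for every $\theta\in\Theta_n$. \qed

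\subsection{Proof for Theorem \ref{t3}}

Write $|x|=\|x-x_0\|$. Let $J_\rho$ be the intersection of $T$ with the cube of side $2\rho$ centered at $x_0$. Let $I=\{i:X_i\in J_\rho\}$, and let $O$ be its complement. For a function $h\ge f_0$, put
\[
G=-\sum_{i\in I}h(X_i)-\sum_{i\in O}(h-f_0)(X_i).
\]
The following criterion may also be applied along a subsequence.

\begin{lemma}\label{l5}
Assume \eqref{stand}. Let $b,h,\rho$ be deterministic sequences, with $b,h$ as in Lemma \ref{l2}(ii). Suppose that $\rho\le1/2$, $n\rho^d\to\infty$, and $V_0\le e^{-\ell^4}$ on $J_\rho$. If
\[
\frac{G}{n+\|h\|_b^2+(n\rho^d)^{1+1/d}\ell^2}\to\infty\quad\text{in probability},
\]
then the posterior collapses.
\end{lemma}

\begin{proof}
By Lemmas \ref{l2} and \ref{l3}, for each data-independent sequence of events $E$ we have, w.h.p.,
\begin{equation}\label{key}
Z\ge1,\qquad\Pi_n(E)\le e^{-G/3}Z_I(E).
\end{equation}
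Also $|I|\asymp n\rho^d$ w.h.p. By Lemma \ref{l4}, the event $\{A\ge a_n\}$ is negligible.

W.h.p.\ all $|X_i|\ge n^{-2}$, so \eqref{stand} gives $L(\theta_0)\le\exp(n^C)$. By Lemma \ref{l3} with $I=\emptyset$, the event $\{R>n^{C'}\}$ is negligible for a large $C'$. Outside these two events, the oscillation of $\eta$ on $T$ is at most $\sqrt d\,n^{C'}a_n$. This is smaller than any power of $1/n$.

It remains to show that $E_K=\{\inf_T|\eta-c_0|\ge n^{-K}\}$ is negligible for every $K$. By \eqref{flat}, w.h.p.
\begin{equation}\label{quiet}
|Y_i-c_0|\le e^{-\ell^3}\quad\text{for all }i\in I.
\end{equation}
Then \eqref{point} gives $Z_I(E_K)\le(2n^K)^{|I|}$, and \eqref{key} applies.
\end{proof}

We now take $f_0(x)=-|x|^{-p}$ with $p\ge d$, and
\[
h(x)=-\frac1{\Gamma(p/2)}\int_1^{b^2}t^{p/2-1}e^{-t|x|^2}\,dt .
\]
The same expression with the integral over $(0,\infty)$ equals $f_0$, so $h\ge f_0$. By \eqref{nest},
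\[
\|h\|_b\le C\int_1^{b^2}t^{p/2-1}(b^2/t)^{d/4}\,dt\le Cb^p .
\]
We shall choose $b$ and $\rho$ so that $b^p=o(n)$, and both $1/\rho$ and $b\rho$ are at least a positive power of $n$. Then $V_0\le e^{-\ell^4}$ on $J_\rho$. Outside $J_\rho$,
\[
h-f_0\le C+C|x|^{-p}e^{-b^2|x|^2/2}\le C .
\]
For $1/b\le|x|\le\rho$, the range $1/4\le t|x|^2\le1$ shows that $-h(x)\ge c|x|^{-p}$. So the mean of $-\sum_Ih(X_i)$ is at least $cn\int_{1/b}^\rho s^{d-1-p}\,ds$. Its variance is at most $Cb^p$ times its mean. Chebyshev's inequality gives, w.h.p.,
\begin{equation}\label{gain}
G\ge c\gamma_n,\qquad\gamma_n=\begin{cases}nb^{p-d},&p>d,\\ n\ell,&p=d.\end{cases}
\end{equation}

\emph{Case (a).} Take $b=n^{1/(p+d)}/\ell$ and $\rho=n^\delta/b$, with $\delta>0$ small. Then $n=o(\gamma_n)$, and
\[
\|h\|_b^2\le Cb^{2p}=Cnb^{p-d}\ell^{-(p+d)}=o(\gamma_n).
\]
Up to powers of $\ell$,
\[
\gamma_n=n^{2p/(p+d)},\qquad(n\rho^d)^{1+1/d}=n^{(1+1/d)p/(p+d)+\delta(d+1)} .
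\]
Since $d\ge2$, the second exponent is smaller than the first when $\delta$ is small. Lemma \ref{l5} applies.

\emph{Case (b).} Take $b=n^{1/(p(d+1))}$ and $\rho=b^{-1/2}$. Then $\|h\|_b^{d+1}\le Cn$. The last assertion of Lemma \ref{l2}, with Lemma \ref{l3} and \eqref{gain}, gives \eqref{key} with $G\ge cn\ell$.

The function $\eta$ is entire. Let $R_*$ be the supremum of $|\eta|$ on the ball of radius $7\sqrt d$ about the origin in $\mathbb C^d$. Since $A\le\bar a$, this variable has Gaussian tails (see Appendix A). As in Lemma \ref{l5}, the event $\{R_*>n^{C'}\}$ is negligible. So it suffices to prove that $\log Z_I(E)\le o(n)$ w.h.p., where
\[
E=\{\|\eta\|_\infty>n^{-K},\ R_*\le n^{C'}\}.
\]

We use Cartan's estimate \cite[Chapter I, Theorem 11]{Levin}. Let $\varphi$ be holomorphic and bounded by $M$ on $|\zeta|\le2es$, with $\varphi(0)=1$, and let $0<\epsilon<1$. Then
\[
\log|\varphi|\ge-\big(2+\log\tfrac{3e}{2\epsilon}\big)\log M
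\]
on $|\zeta|\le s$, outside discs whose radii sum to at most $4\epsilon s$. On $E$, choose $x_*\in T$ with $|\eta(x_*)|>n^{-K}$. For each real unit vector $v$, apply the estimate to $\varphi(\zeta)=\eta(x_*+\zeta v)/\eta(x_*)$, with $s=\sqrt d$ and $\epsilon=n^{-2}$. Put $\tau=e^{-\ell^3}$. Integration in polar coordinates about $x_*$ gives
\[
Q(|\eta|\le4\tau)\le1/n .
\]

By Cauchy's estimates, $\eta$ is within $\tau$ on $T$ of its Taylor polynomial $P$ of degree $\lceil2\ell^3\rceil$ at the origin. Hence
\[
\{|\eta|\le2\tau\}\subset\{|P|\le3\tau\}\subset\{|\eta|\le4\tau\}.
\]
As $P$ varies, the middle sets pick out at most $\mathcal N=\exp(C\ell^{3d+1})$ subsets from any $2n$ points. Let $Q_n$ be the empirical measure of the covariates. The Vapnik--Chervonenkis bound for relative deviations \cite[Theorem 5.1]{BBL} says that, with probability at least $1-1/n$, all these sets $D$ satisfy
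\[
Q_n(D)-Q(D)\le2\{Q_n(D)\log(4n\mathcal N)/n\}^{1/2}.
\]
So w.h.p., for all $\eta$ in $E$, at most $k=C\ell^{3d+1}$ covariates have $|\eta(X_i)|\le2\tau$. For these indices, $L_i\le e^{R'/2}$. For the other $i\in I$, \eqref{point} and \eqref{quiet} give $L_i\le1/\tau$. Therefore
\[
Z_I(E)\le e^{|I|\ell^3}\,\E_\Pi e^{kR'/2}\le\exp(Cn\rho^d\ell^3+Ck^2)=e^{o(n)} .
\]
This proves case (b). \qed

\subsection{Proof for Theorem \ref{t4}(a)}

There are constants $C_j\ge0$ with $\Psi(t)\le C_j+t/j$ for all $t$. We may replace $\Psi$ by $\min\{t,\inf_j(C_j+t/j)\}$, which dominates it up to an additive constant. So we assume that $\Psi$ is concave, hence subadditive, and that $\Psi(t)\le t$.

Fix $x_0\in T$. Let $\omega_j=j!$ and $D_j=\omega_jb_j^d$. Choose $b_j\ge\max(2,\omega_j^{10},b_{j-1}^2)$ so large that
\[
\int_{\mathbb R^d}\Psi(D_je^{-b_j^2|x|^2})\,dx=\omega_j\int_{\mathbb R^d}\frac{\Psi(D_je^{-\|y\|^2})}{D_j}\,dy\le2^{-j}.
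\]
This is possible by dominated convergence. Define
\[
f_0(x)=-|x|^{-1/2}-\sum_jD_je^{-b_j^2|x|^2}.
\]
Subadditivity gives $\int\Psi(|f_0|)\,dQ<\infty$. The derivatives of order $k\ge0$ of the series are bounded by
\[
C_k\sum_jb_j^{d+1+k}e^{-b_j^2|x|^2/2}\le C_k'|x|^{-d-2-k}.
\]
Since $V_0\le\exp(-|x|^{-1/2})$, it follows that $V_0\in C^\infty(T)$. Its only zero is $x_0$, and \eqref{stand} holds.

Apply Lemma \ref{l5} along $n=\lceil D_j^2\rceil$, with $b=b_j$, $\rho=1/b_j$ and $h=-D_je^{-b_j^2|x|^2}$. We have $\|h\|_b^2\le n$, and $V_0\le\exp(-e^{-d}D_j)$ on $J_\rho$. Also $n\rho^d\asymp\omega_jD_j\le n^{21/40}$, so $(n\rho^d)^{1+1/d}\ell^2=o(n)$. W.h.p.,
\[
-\sum_{i\in I}h(X_i)\ge e^{-d}D_j|I|\ge c\,\omega_jn .
\]
The mean of the nonnegative variable $\sum_O(h-f_0)(X_i)$ is at most
\[
Cn\Big(1+\sum_{k<j}\omega_k+\sum_{k>j}\omega_ke^{-b_k^2/(2b_j^2)}\Big)=o(\omega_jn).
\]
Hence $G/n\to\infty$ in probability, and the posterior collapses along this sequence. \qed

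\subsection{Proof for Theorem \ref{t4}(b)}

When $d=1$, the exponent $|S|^2\ell^2$ in Lemma \ref{l4} is too large for the preceding argument. We instead compare small and large values of $A$ at almost the same variance function.

Take $x_0=0$ and $1<p<\min(2,1/q)$. Let $r_1$ be small and put
\[
r_{j+1}=\exp(-r_j^{-p/2}),\qquad v_j=\exp(-\log^2r_j),
\]
so that $v_{j+1}=\exp(-r_j^{-p})$. Let $\chi$ be smooth and increasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
V_0(x)=\sum_jv_j\,\chi\big((x-r_j)/r_j^4\big).
\]
This function is $C^\infty$, because $\sum_jv_jr_j^{-4k}<\infty$ for each $k$. It is at most $1$ and vanishes only at $0$. On $[2r_{j+1},2r_j]$ we have $|f_0|\le r_j^{-p}$. Thus $|f_0(x)|\le Cx^{-p}$, so \eqref{stand} holds and $\int|f_0|^q\,dQ<\infty$.

Put $s=(p-1)/2$. We work along the sequence
\[
r=r_j,\qquad n=\lceil r^{-2-s}\rceil,\qquad m=nr,\qquad N=r^{-s/10}.
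\]
Here $N$ is of the order of a positive power of $n$, and
\begin{equation}\label{scales}
m^2\asymp nN^{10},\qquad N^{20}\le1/r\le m=o(r^{-p}).
\end{equation}
On $[0,r]$ we have $V_0\le2\exp(-r^{-p})$. Let $I=\{i:X_i\le r\}$. W.h.p.\ $|I|\le2m$, and no covariate lies in $[r,r+r^4]$. Then $V_0(X_i)\ge e^{-\ell^2}$ for all $i\in O$.

\emph{Step 1: a first lower bound on $Z$.} Let $\phi(u)=e^{-2u^2}-e^{-1-u^2}$. It is nonpositive for $u\ge1$, and $\int_0^\infty\phi>0$. Put $h(x)=-\kappa m\phi(x/r)$ and $b=\sqrt2/r$. Then $h\ge f_0$ by \eqref{scales}, and $\|h\|_b\le2\kappa m$ by \eqref{nest}. Chebyshev's inequality gives $\sum_i\phi(X_i/r)\ge cm$ w.h.p. Choosing $\kappa$ small in Lemma \ref{l2}(ii), we get a constant $c_1>0$ such that, w.h.p.,
\begin{equation}\label{Zlow}
Z\ge e^{c_1m^2}.
\end{equation}
Lemma \ref{l3} gives $Z(E)\le e^{n\ell^2}Z_I(E)$, and $n\ell^2=o(m^2)$. So a data-independent event $E$ is negligible whenever $\log Z_I(E)\le o(m^2)$ w.h.p.

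\emph{Step 2: bounds on $R$, $R'$ and $B$.} Given $B=b$, the sum $\sum_If(X_i)$ is centered normal under the prior, with variance
\[
\sigma_b^2=\sum_{i,k\in I}e^{-b^2(X_i-X_k)^2}\le4m^2 .
\]
By \eqref{point} and the Cauchy--Schwarz inequality, $Z_I(E)\le e^{m^2}\Pi(E)^{1/2}$. So events of prior mass at most $e^{-2m^2}$ are negligible. Since $\sigma_b$ decreases in $b$, we also have $Z_I(B>N/r)\le\exp(\sigma_{N/r}^2/8)$. The mean of $\sigma^2_{N/r}$ is at most $m+Cm^2/N$, so $\{B>N/r\}$ is negligible.

Let $u_b(x)=\exp\{1-\min(b,1)^2x^2\}$. Then $1\le u_b\le e$ on $T$, and $\|u_b\|_b\le e\max(b,1)^{1/2}$. Given $B$, let $U$ be the standard normal linear functional of $f$ associated with the unit vector $u_B/\|u_B\|_B$. For a large constant $C_1$, we may restrict attention to
\begin{equation}\label{good}
R,\ R',\ |U|\le C_1m,\qquad B\le N/r .
\end{equation}

\emph{Step 3: $\{A>n/N\}$ is negligible.} Let $\Delta=1/(n\ell)$. Let $S$ consist of those $i\in I$ with no other covariate within $\Delta$ of $X_i$. The mean of $|I\setminus S|$ is at most $2m/\ell$. So w.h.p.\ $L_{I\setminus S}\le e^{o(m^2)}$ on $\{R'\le C_1m\}$.

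For $\Delta$-separated points and real $z_k$, the Montgomery--Vaughan inequality \cite{MV} gives
\[
\int_{-2\pi/\Delta}^{2\pi/\Delta}\Big|\sum_{k\in S}z_ke^{\mathrm i\lambda X_k}\Big|^2d\lambda\ge\frac{2\pi}\Delta\sum_{k\in S}z_k^2 .
\]
For $a>n/N$, the smallest eigenvalue of $\Sigma_a(S)$ is therefore at least
\[
(2\pi/\Delta)\,\mu_a(2\pi/\Delta)\ge a^{-1}e^{-\pi^2N^2\ell^2}.
\]
Now use \eqref{det}, the bound $\E A^m\le e^{Cm\ell}$, and \eqref{scales}. They give
\[
\log Z_I(A>n/N,\ R'\le C_1m)\le o(m^2)+CmN^2\ell^2=o(m^2).
\]

\emph{Step 4: a lower bound on $f$ outside $[0,r]$.} Partition $[r,1]$ into intervals with lengths between $N/(2n)$ and $N/n$. W.h.p.\ each contains at least $N/4$ covariates. For each interval choose a unit vector $w$, indexed by these covariates, that is orthogonal to the values of all polynomials of degree at most $\lceil\ell^3\rceil$. Given the covariates, $\sum w_iY_i$ is normal with variance at least $e^{-\ell^2}$. So w.h.p.\ its absolute value is at least $n^{-2}e^{-\ell^2/2}$, for all the intervals together.

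Suppose that \eqref{good} holds and $A\le n/N$. By Lemma \ref{l1}(iii), on each interval $\eta$ is within $C_1me^{-\ell^3}$ of such a polynomial. Hence each interval contains a covariate with $|Y_i-\eta(X_i)|\ge e^{-\ell^2}$. If $f(X_i)\le-\ell^3$ at one of these covariates, then
\[
L\le\exp\big(C_1mn-\tfrac12e^{\ell^3-2\ell^2}\big)\le1 .
\]
The set $\{L\le1\}$ is negligible by \eqref{Zlow}. So we may assume that $f>-\ell^3$ somewhere in each interval. The Lipschitz constant of $f$ is at most $BR'\le C_1nN$. It follows that
\begin{equation}\label{wall}
f\ge-t\quad\text{on }[r,1],\qquad t=2C_1N^2 .
\end{equation}
We may further assume that
\begin{equation}\label{deep}
\sum_{i\in I}f(X_i)\le-c_1m^2 .
\end{equation}
Indeed, otherwise $L\le\exp(c_1m^2/2+nt/2)$ with $nt=o(m^2)$, and \eqref{Zlow} applies again.

\emph{Step 5: the comparison.} Let $F$ be the set of $(B,W')$ that satisfy \eqref{wall}, \eqref{deep}, and the conditions on $R'$, $U$ and $B$ in \eqref{good}. We have shown that $F^c$ is negligible. Put
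\[
H=\E_\Pi\Big[1_F\exp\Big\{-\tfrac12\sum_if(X_i)\Big\}\Big].
\]
On $F$, \eqref{deep} and $\|f\|_\infty\le C_1m$ imply that at least $c_1m/(2C_1)$ indices have $f(X_i)\le-c_1m/4$. Let $S$ be the first $k=\lfloor m/\ell^3\rfloor$ of them. By \eqref{point},
\[
L\le L_S\,e^{-c_1km/8}\exp\Big\{-\tfrac12\sum_if(X_i)\Big\}.
\]
Apply Lemma \ref{l4} for each fixed $f$. Since $k^2\ell^2=o(km)$, this gives
\begin{equation}\label{up}
Z(F\cap\{A\ge a_n\})\le e^{-cm^2/\ell^3}H .
\end{equation}

For a lower bound, write $\bar L(f)=\int L(\eta,f)\,d\Pi(\eta)$. The Cameron--Martin formula, applied given $B$, reads
\[
Z=\E_\Pi\Big[\bar L(f+tu_B)\exp\big\{-t\|u_B\|_BU-\tfrac12t^2\|u_B\|_B^2\big\}\Big].
\]
On $F$, the function $f+tu_B$ is nonnegative on $[r,1]$. On $[0,r]$ it is at least $-C_1m\ge f_0$. So Lemma \ref{l2}(i) applies to it with $u=C_1m$. Restricting the expectation to $F$ and using \eqref{scales}, we obtain
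\[
Z\ge H\exp\big\{-C\big(m+nt+tm\sqrt{N/r}+t^2N/r\big)\big\}\ge e^{-Cm^2/N}H .
\]
Since $N/\ell^3\to\infty$, comparison with \eqref{up} shows that $\{A\ge a_n\}$ is negligible.

Outside a negligible event, the oscillation of $\eta$ is thus at most $C_1ma_n$. Finally, \eqref{quiet} holds w.h.p. So the event $E_K$ from Lemma \ref{l5} has $Z_I(E_K)\le(2n^K)^{2m}$, and it is negligible by Step 1. The posterior collapses along the chosen sequence. \qed

\section{Discussion}

We have shown what is lost when the lower bound on the variance is removed from Theorem 2 of \cite{Hu}. A quadratic zero along a hyperplane already changes the rate. Consistency is guaranteed by integrability of $|\log V_0|$, and for $d\ge2$ it is not guaranteed by integrability of any sublinear function of it. The failure is caused by the prior, since all our examples have $V_0\le1$ and local averaging estimates their means consistently. In fact, adding independent standard normal noise to the responses turns $V_0$ into $V_0+1$. By Theorem \ref{t1}, the same prior is then consistent for $(\eta_0,V_0+1)$.

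Several questions remain. For $d=1$ and the Gamma prior, we proved collapse only along a subsequence and for a specially constructed variance. We do not know the behavior at $V_0(x)=\exp(-|x-x_0|^{-p})$ with $p\ge1$ in that case. The inconsistency proofs use the flatness condition \eqref{flat}, and they use a prior that allows extremely small variances. They do not cover models with a positive floor on $V$, or laws of $A$ that are bounded away from zero but unbounded above. We have also not treated deterministic covariates, or the spline and integrated Brownian motion priors of \cite{Hu}.

\section{Appendix A. Proof of Lemma \ref{l1}}

(i) By \cite[Lemma 4.6]{VZ}, for each $a_0>0$, all $a\ge a_0$ and all sufficiently small $\epsilon$,
\begin{equation}\label{ball}
-\log\Pi(\|\eta\|_\infty\le\epsilon\mid A=a)\le Ca^d\log^{d+1}(a/\epsilon).
\end{equation}
For $a\ge1$ this extends to all $\epsilon\le1/2$ after enlarging $C$. By the Cameron--Martin formula and symmetry, moving the center of the ball to $h$ multiplies its probability by at least $e^{-\|h\|_a^2/2}$. For $a^d\in[b^d,2b^d]$, \eqref{nest} gives $\|h\|_a^2\le2\|h\|_b^2$. This range has prior mass at least $e^{-Cb^d}$.

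For the other two parts, we use the representation
\begin{equation}\label{series}
W(z)=e^{-\sum_jz_j^2}\sum_{k\in\mathbb N_0^d}\zeta_k\frac{(\sqrt2z)^k}{\sqrt{k!}},
\end{equation}
with independent standard normal $\zeta_k$. It has the required covariance for real $z$, and it defines an entire function. On any fixed bounded subset of $\mathbb C^d$ we have $\sup|W|\le\sum_kw_k|\zeta_k|$ with $\sum_kw_k<\infty$. So this supremum has Gaussian tails.

(ii) The field $W(z)-\zeta_0e^{-\|z\|^2}$ is independent of $\zeta_0=W(0)$. With probability at least $1/2$, its Lipschitz constant on $T$ is at most $C$. Intersect this event with $\{|\zeta_0-c_0|\le\epsilon/2\}$ and $\{A\le c\epsilon\}$. On the intersection, $\|\eta-c_0\|_\infty\le\epsilon$. The three events are independent, and the last two have probability at least a power of $\epsilon$.

(iii) Let $R$ be the supremum of $|W(z)|$ over the points $z\in\mathbb C^d$ within distance $4$ of $AT$ in the maximum norm. Cover $AT$ by $\lceil A\rceil^d$ unit cubes. Stationarity and $\E\lceil A\rceil^d<\infty$ give the tail bound. Let $y\in AT$, and let $v$ have maximum norm at most $1$. The function $\zeta\mapsto W(y+\zeta v)$ is bounded by $R$ on $|\zeta|\le4$, so its $j$th Taylor coefficient is at most $R4^{-j}$ in absolute value. The case $j=1$ gives the Lipschitz bound, and summing over $j>k$ gives the polynomial approximation. \qed

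\section{Appendix B. Proofs of Lemmas \ref{l2} and \ref{l3}}

\emph{Lemma \ref{l2}.} W.h.p.\ $\sum_i\xi_i^2\le2n$. Let $\|\eta-c_0\|_\infty\le e^{-u}$ and $f\ge\max(f_0,-u)-1$. Then \eqref{flat} gives
\[
(Y_i-\eta(X_i))^2\le CV_0(X_i)(1+\xi_i^2)+Ce^{-2u}\le Ce^{f(X_i)}(1+\xi_i^2).
\]
Hence $\log L\ge-\frac12\sum_if(X_i)-Cn$. By Lemma \ref{l1}(ii), these means have prior mass at least $e^{-Cu}$, which proves (i). For (ii), take $u=\|h\|_b$ and integrate over $\|f-h\|_\infty\le1/2$, using Lemma \ref{l1}(i). For a bounded prior and $c_0=0$, choose $a_0>0$ with $\Pi(A\ge a_0)>0$. By \eqref{ball}, the prior mass of these means is then at least $\exp(-Cu^{d+1})$. \qed

\medskip
\emph{Lemma \ref{l3}.} Condition on all the covariates and on $(Y_i)_{i\in I}$. For each $\theta$, the ratio $L_O(\theta)/L_O(\theta_0)$ has conditional mean one. By Fubini's theorem, $Z(E)/L_O(\theta_0)$ has conditional mean $Z_I(E)$. Markov's inequality gives the first bound with probability at least $1-1/n$. The second follows from \eqref{point}. \qed

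\section{Appendix C. Proof of Lemma \ref{l4}}

Let $m=|S|\ge1$. Choose a set $\mathcal K$ of $m$ distinct multi-indices with all entries less than $m^{1/d}$, and put
\[
P=\det(X_i^k)_{i\in S,\,k\in\mathcal K}.
\]
Keeping only the terms $k\in\mathcal K$ in \eqref{series} gives $\Sigma_{a_n}(S)\succeq\Phi\Phi^{\mathsf T}$, where
\[
\Phi_{ik}=e^{-a_n^2\|X_i\|^2}(\sqrt2a_nX_i)^k/\sqrt{k!}.
\]
The degrees of the multi-indices sum to at most $dm^{1+1/d}$. Hence $|\det\Phi|\ge|P|\exp(-Cm^{1+1/d}\ell^2)$. By \eqref{nest}, for all $a\ge a_n$,
\[
\det\Sigma_a(S)^{-1/2}\le a^{dm/2}\,|P|^{-1}\exp(Cm^{1+1/d}\ell^2).
\]
The Gamma law satisfies $\E A^{dm/2}\le e^{Cm\ell}$. In view of \eqref{det}, it remains to show that w.h.p.
\begin{equation}\label{vand}
\log|P|\ge-Cm^{1+1/d}\ell^2 .
\end{equation}

Given $S$, the $dm$ coordinates of its points are independent and uniform on intervals of length at least $1/n$. Any such coordinate $x$ satisfies $\E\log|x-z|\ge-\log(2en)$ for every $z\in\mathbb C$. Now $P$ is a nonzero polynomial in these coordinates, of degree at most $dm^{1+1/d}$, whose nonzero coefficients are $\pm1$. Factor it in one coordinate, apply the bound to each linear factor, and repeat with the leading coefficient. This gives
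\[
\E[\log|P|\mid S]\ge-dm^{1+1/d}\log(2en).
\]
Also $|P|\le m!$. Markov's inequality for the nonnegative variable $\log(m!/|P|)$ proves \eqref{vand} with probability at least $1-1/\ell$.

If $d=1$, then $P$ is an ordinary Vandermonde determinant. W.h.p.\ all covariates are at least $n^{-3}$ apart, and then $|P|\ge n^{-3m^2}$ for every $S$. \qed

\end{document}
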